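# THE OPTIMAL COST OF ENERGY GUIDANCE IN FUNCTIONAL FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact guidance field of Functional Flow Matching is a posterior integral. In practice it is replaced by a covariance approximation whose error is uncontrolled. We show how to compute the exact field from the unguided velocity, and we determine how many evaluations of that velocity are needed. Let the data law be arbitrary on an ellipsoid with semi-axes $a_i$ that is bounded in the Cameron–Martin norm. Let the energy have strength $\lambda$ and smoothness $\beta\le2$, with no restriction on its convexity or rank. Up to polynomial factors, the optimal number of exact evaluations is $\exp\Theta(\mathcal E)$, where $\mathcal E$ is determined by
$$\mathcal E=\sum_i\log_+(a_i/\delta)=\lambda\delta^\beta .$$
The constants in the exponent depend on neither the ellipsoid nor the reference covariance. The lower bound is unconditional and covers adaptive randomized algorithms with access to Jacobians. For smooth energies, the cost is $\exp\Theta(\lambda^{1/3})$ on the Cameron–Martin ball of a one-dimensional Matérn-$\frac12$ reference, and quasi-polynomial for soliton data. Reweighting unguided samples can cost $\exp\Omega(\lambda)$.

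## 1 INTRODUCTION

### 1.1 Guided generative models

Flow matching learns a velocity field that carries noise to a data law $\nu$ (Lipman et al., 2023). Energy guidance corrects this field so that it produces $\nu'\propto e^{-J}\nu$. Feng et al. (2025) give the exact correction in finite dimensions, together with Monte Carlo and gradient approximations.

### 1.2 Guidance in function space

Functional Flow Matching (FFM) works on a Hilbert space under an absolute continuity hypothesis (Kerrigan et al., 2024). Zhang & Scott (2025) avoid that hypothesis by using conditional expectations. Guidance for function-space diffusions is studied by Yao et al. (2025) and Baker et al. (2026).

Our starting point is Theorem 1 of Anonymous (2026), which expresses the exact FFM guidance as an integral against the posterior of the data. That work regards the integral as intractable and linearizes the energy, without an error bound. It leaves open whether the unguided velocity can deliver the exact field, and at what cost.

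### 1.3 The cost of guidance

The closest algorithms are finite-dimensional. Like ours, they assume an exact model. Moitra, Risteski & Rohatgi (2026a) observe that a linear energy translates the score, a fact also implicit in Holderrieth et al. (2025). They use it to treat concave quadratic energies of low rank. Moitra et al. (2026b) handle concave $\lambda$-Lipschitz energies of $k$ linear measurements on the unit ball, at a cost polynomial in $(1+4\lambda)^k$. They dominate $e^{-J}$ by a positive sum of exponentials and then apply rejection sampling. We borrow this scheme. Positive sums are log-convex, however, so they cannot follow the weight $e^{-J}$ of an observation energy. Moreover, energies on function spaces usually have infinite rank.

The hardness results of Gupta et al. (2024), Bruna & Han (2024) and Moitra et al. (2026a) rest on computational assumptions. The query lower bound of Xun & Price (2026) concerns unguided sampling with inexact scores.

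### 1.4 Contributions

First, we write the guidance field in terms of translates of the unguided field whenever $e^{-J}$ is a signed sum of exponentials (Theorem 1). Second, we prove matching upper and lower bounds on the logarithmic cost of guidance for general energies (Theorem 2). This is the main result. Third, we extend the upper bound to nonlinear supports of controlled metric entropy (Theorem 3). For observation energies we also construct a deterministic guidance field with certified error and optimal exponent (Theorem 4).

## 2 METHOD

### 2.1 Functional Flow Matching

Let $\mathcal F$ be an infinite-dimensional separable real Hilbert space with closed unit ball $\mathbb B$. Let $Z\sim\mathcal N(0,C_0)$, with $C_0$ injective, and let $\mathcal H=C_0^{1/2}\mathcal F$ be the Cameron–Martin space. We normalize $\operatorname{Tr}C_0\le1$ and take $0<\sigma_{\min}\le1/4$. For $f\sim\nu$ independent of $Z$, put
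$$g_t=tf+\sigma_tZ,\qquad \sigma_t=1-(1-\sigma_{\min})t .$$
Write $\mu_t$ for the law of $g_t$, and $\nu_t(\cdot\mid g)$ for the conditional law of $f$ given $g_t=g$. If $m_t(g)$ is the mean of the latter, the unguided velocity is
$$v_t(g)=\frac{m_t(g)-(1-\sigma_{\min})g}{\sigma_t}.$$
An evaluation of $v_t$ is therefore the same as an evaluation of $m_t$.

Primes denote the corresponding objects for $\nu'\propto e^{-J}\nu$. The guidance field of Anonymous (2026) can be written as
$$\gamma_t(g)=\frac{m_t'(g)-m_t(g)}{\sigma_t},\qquad m_t'(g)=\frac{\int fe^{-J(f)}\,\nu_t(df\mid g)}{\int e^{-J(f)}\,\nu_t(df\mid g)}. \tag{1}$$

### 2.2 Exact guidance from the unguided field

An *exponential sum* is a finite sum $q(f)=\sum_jc_je^{\langle\theta_j,f\rangle}$, with $\theta_j\in\mathcal F$ and real $c_j$ of either sign. It has *size at most $L$ on a set $D$* if it has at most $L$ terms, $\sum_j|c_j|\le e^L$, and $|\langle\theta_j,f\rangle|\le L$ for all $j$ and $f\in D$.

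**Theorem 1 (Guidance by translation).** *Let $J:\mathcal F\to\mathbb R$ be measurable, with $\int(1+\|f\|)(1+e^{-J})\,d\nu<\infty$.*

*(a) The field $v_t+\gamma_t$ generates $(\mu_t')$ in the weak sense.*

*(b) Suppose also that $\int e^{c\|f\|}d\nu<\infty$ for all $c$, and that $e^{-J}=\sum_jc_je^{\langle\theta_j,\cdot\rangle}$ holds $\nu$-a.s. Fix $t\in(0,1]$ and put $h_j=\sigma_t^2C_0\theta_j/t$. Then, for $\mu_t$-a.e. $g$,*
$$\gamma_t(g)=\frac{\sum_jc_j\Lambda_j\,[m_t(g+h_j)-m_t(g)]}{\sigma_t\sum_jc_j\Lambda_j},\qquad \Lambda_j=\exp\int_0^1\langle\theta_j,m_t(g+uh_j)\rangle\,du . \tag{2}$$

Neither part assumes absolute continuity or $\nu(\mathcal H)=1$. Part (a) is the conditional-expectation argument of Zhang & Scott (2025), applied to $\nu'$. Part (b) rests on a Hilbert-space form of the translation identity of Moitra et al. (2026a). For $\nu(\mathcal H)=1$, that identity is implicit in Lemma 9 of Anonymous (2026), where it is differentiated to obtain the covariance formula.

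### 2.3 The optimal cost

**Energies.** Let $\lambda\ge2$, $\beta\in(0,2]$ and $\beta_1=\min(\beta,1)$. The class $\mathcal J_\beta(\lambda)$ consists of the functions $J:\mathbb B\to\mathbb R$ with $J(0)=0$ for which there are vectors $\xi_z$, $\|\xi_z\|\le\lambda$, such that for all $f,z\in\mathbb B$
$$|J(f)-J(z)|\le\lambda\|f-z\|^{\beta_1},\qquad |J(f)-J(z)-\langle\xi_z,f-z\rangle|\le\lambda\|f-z\|^\beta . \tag{3}$$
Thus $\beta=1$ describes Lipschitz energies, and $\beta=2$ covers energies with Lipschitz gradient.

**Tasks.** An algorithm knows $C_0$, $J$ and a compact set $K\subset\mathbb B$. It learns about $\nu$ only through exact evaluations of $v_t$, $0<t\le1$. It may be adaptive and randomized, and its cost is its worst-case number of evaluations. It must succeed for every $\nu$ supported on $K$ and every Borel version of $v_t$. We consider two tasks.

* **(G) Guidance.** Given $t>0$ with $\sigma_t\ge2\sigma_{\min}$, and given $g$, return $\hat\gamma$ with $\sigma_t\,\mathbb E\|\hat\gamma-\gamma_t(g)\|\le\varepsilon$ for $\mu_t$-a.e. $g$.
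* **(S) Sampling.** Return a random function whose law is within total variation distance $\varepsilon$ of $\mu_1'$.

**Supports.** An *ellipsoid* is a set $K=\{\sum_ia_iu_ie_i:\sum_iu_i^2\le1\}$, where $(e_i)$ is orthonormal and $1=a_1\ge a_2\ge\cdots$ are positive and tend to zero. The $e_i$ need not be eigenvectors of $C_0$. Let $\delta\in(0,1)$ be the unique solution of the following equation, and let $\mathcal E$ be the common value of its two sides:
$$\sum_i\log_+(a_i/\delta)=\lambda\delta^\beta=:\mathcal E . \tag{4}$$
This has the form of the entropy equation of nonparametric statistics (Le Cam, 1973; Yang & Barron, 1999).

**Theorem 2 (Optimal cost of guidance).** *Let $K$ be an ellipsoid on which $\|f\|_{\mathcal H}\le R$. There are $c,C>0$, depending only on $\beta$, with the following properties.*

*(a) Let $J\in\mathcal J_\beta(\lambda)$, $\varepsilon\in(0,1/2)$ and $\lambda\sigma_{\min}^{\beta_1}\le\varepsilon/256$. Then (G) and (S) can each be solved at cost at most*
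$$e^{C\mathcal E}\Big(\frac{R}{\sigma_{\min}\varepsilon}\Big)^{C}.$$

*(b) There is an orthogonal projection $\mathcal O$, depending only on $K$ and $C_0$, such that $J(f)=\frac\lambda4\|\mathcal Of\|^\beta$ belongs to $\mathcal J_\beta(\lambda)$ and every algorithm solving (G) or (S) for this $J$ with $\varepsilon=1/8$ has cost at least*
$$c\,\lambda^{-1/\beta}e^{c\mathcal E}-1 .$$
*This remains true if each evaluation also returns the covariance of $\nu_t(\cdot\mid g)$.*

Fix $K$, $C_0$ and $\varepsilon=1/8$, and take the largest $\sigma_{\min}$ allowed in (a). Since $\mathcal E/\log\lambda\to\infty$ (Appendix A), the optimal cost $N(\lambda)$ of either task, maximized over $\mathcal J_\beta(\lambda)$, satisfies
$$\log N(\lambda)\asymp\mathcal E\qquad(\lambda\to\infty).$$
No admissible choice of reference covariance changes this order. The posterior covariance determines $Dv_t\,C_0$, so (b) applies to covariance-based guidance with any time integrator.

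### 2.4 Nonlinear supports and deterministic guidance

A set such as the translates of one rough profile can be much thinner than every ellipsoid containing it. The upper bound adapts to such sets.

**Theorem 3 (Metric entropy suffices).** *Let $K\subset\mathbb B$ be compact, contain $0$, and satisfy $\|f\|_{\mathcal H}\le R$ on $K$, with $R\ge1$. Suppose that for some $p\in(0,2)$ and all $u>0$, $K$ has a $u$-net with at most $\exp(au^{-p})$ points. Then Theorem 2(a) holds with $\lambda^{p/(p+\beta)}$ in place of $\mathcal E$, and with $C=C(a,p,\beta)$.*

For observation energies, no randomness is needed, and neither are the conditions on $R$ and on $\lambda\sigma_{\min}^{\beta_1}$.

**Theorem 4 (Deterministic observation guidance).** *Let $K$ be an ellipsoid with $a_i\le ai^{-1/p}$, where $p>0$. Let $J(f)=\lambda\|\mathcal Of-y\|^2$, where $\mathcal O$ is a linear map into a Hilbert space, $\|\mathcal O\|\le1$ and $\|y\|\le1$. For $\varepsilon\in(0,1/2)$ there is an exponential sum $q$ with $|\log q+J|\le\varepsilon$ on $K$ and size at most*
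$$L=\exp\big(C\lambda^{p/(p+2)}+C\log^3(1/\varepsilon)\big),\qquad C=C(a,p).$$
*For every $\nu$ on $K$, the field $\gamma^q$ given by (2) satisfies $\sigma_t\|\gamma_t^q-\gamma_t\|\le e^{2\varepsilon}-1$ almost everywhere. Moreover, $v_t+\gamma_t^q$ generates a path $(\mu_t^q)$ with*
$$e^{-2\varepsilon}\le d\mu_t^q/d\mu_t'\le e^{2\varepsilon}\qquad(0\le t\le1).$$
*For $t>0$ and $\eta\le1/2$, one can compute $\sigma_t\gamma_t^q(g)$ to accuracy $\eta$ from $CL^3\log(1/\eta)$ nonadaptive evaluations of $v_t$.*

For $p<2$, Theorem 2(b) with $a_i=i^{-1/p}$ shows that the powers of $\lambda$ in Theorems 3 and 4 are optimal.

## 3 EXAMPLES

**Sobolev data.** A ball of $H^r$ on a $d$-dimensional box, viewed in $L^2$, has $a_i\asymp i^{-r/d}$. The left side of (4) is then of order $\delta^{-d/r}$, so $\mathcal E\asymp\lambda^{d/(d+\beta r)}$. The Matérn-$\frac12$ reference used by Anonymous (2026) has $\mathcal H=H^{(d+1)/2}$. On its Cameron–Martin ball, the logarithm of the optimal cost has the following order.

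| Representation | Lipschitz energies | Smooth energies |
|---|---|---|
| Endpoint pairs ($d=1$) | $\lambda^{1/2}$ | $\lambda^{1/3}$ |
| Trajectories ($d=2$) | $\lambda^{4/7}$ | $\lambda^{2/5}$ |

**Solitons.** Multi-solitons with parameters in a compact set are uniformly bounded and holomorphic on a complex neighborhood of a bounded box. After scaling, they lie in an ellipsoid with $a_i\le C\exp(-ci^{1/d})$, which is bounded in every Sobolev norm. Hence $\mathcal E=O(\log^{d+1}\lambda)$.

**Arbitrary spectra.** The bound $\|f\|_{\mathcal H}\le R$ gives $a_i^2\le R^2\langle C_0e_i,e_i\rangle$, so $\mathcal E\le\sum_ia_i^2/\delta^2\le R^2/\delta^2$. Consequently $\mathcal E\le(\lambda R^\beta)^{2/(2+\beta)}$. For smooth energies, $\mathcal E\le R\sqrt\lambda$ in every case.

## 4 CONCLUSIONS

The exact guidance field can be recovered from the unguided velocity with a number of evaluations that is subexponential in the guidance strength. Equation (4) gives the optimal order of the exponent. It depends on the regularity of the data and of the energy, and not on the reference noise.

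## 5 LIMITATIONS

We treat the Gaussian path of Section 2.1, count only velocity evaluations, and do not match the constants in the exponent. We report no experiments.

Our sums involve cancellation, and we assume exact evaluations. Some strong accuracy requirement is unavoidable. Take $J$ from Theorem 2(b) and the point $x_1$ from its proof, write $J(x_1)=2b\lambda$, and set
$$\nu_\pm=(1-e^{-b\lambda})\delta_{x_1}+e^{-b\lambda}\delta_{\pm e_1}.$$
The guided laws concentrate at $\pm e_1$. Yet the velocity of $\delta_{x_1}$ has flow matching loss at most $4e^{-b\lambda}/\sigma_{\min}^2$ for both. The same example shows that reweighting unguided samples requires $\Omega(e^{b\lambda})$ samples.

# APPENDIX

## A BACKGROUND

**Observation process.** We use the stochastic localization coordinates of El Alaoui & Montanari (2022). For a prior $\pi$, let $Y_s=sf+B_s$, where $f\sim\pi$ and $B$ is an independent Wiener process with covariance $C_0$. Denote the posterior given $Y_s=y$ by $\pi_s(\cdot\mid y)$, and its mean by $\bar m_s(y)$. The Brownian bridge on $[0,s]$ is independent of $(f,Y_s)$. Hence $\pi_s(\cdot\mid Y_s)$ is also the posterior given the whole path up to time $s$.

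For $\pi=\nu$, the substitution
$$s=t^2/\sigma_t^2\in(0,\sigma_{\min}^{-2}],\qquad y=tg/\sigma_t^2 \tag{5}$$
identifies $\bar m_s(y)$ with $m_t(g)$.

**Gaussian mixtures.** Let $X$ be a bounded $\mathcal H$-valued random variable independent of $Z$, and let $X'$ be an independent copy. Squaring and integrating the Cameron–Martin density gives the identity of Ingster & Suslina (2003):
$$\chi^2\big(\mathrm{Law}(X+Z)\,\|\,\mathrm{Law}(Z)\big)=\mathbb Ee^{\langle X,X'\rangle_{\mathcal H}}-1 . \tag{6}$$

**Random projections.** Let $G$ be a standard Gaussian $k\times n$ matrix. Let $D\subset\mathbb R^n$ contain $0$, lie in the ball of radius $\rho$, and have covering numbers $N(D,u)$. The matrix deviation inequality (Liaw et al., 2017), combined with the entropy bound of Dudley (1967), gives
$$\mathbb E\sup_{x\in D}\big||Gx|-\sqrt k|x|\big|\le C\int_0^\rho\sqrt{\log N(D,u)}\,du . \tag{7}$$

**Monomials.** A polynomial of degree $d$ in $k$ variables has at most $\binom{d+k}{k}$ terms, and
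$$\log\tbinom{d+k}{k}\le k\log\big(e(1+d/k)\big). \tag{8}$$
The right side increases in both $d$ and $k$. The bound also holds with $d$ and $k$ exchanged.

**The size of $\mathcal E$.** If $\delta>\lambda^{-1/(2\beta)}$, then $\mathcal E\ge\sqrt\lambda$. Otherwise $\mathcal E\ge k(\frac14\log\lambda+\log a_k)$ for every $k$. Thus $\mathcal E\ge\frac14\log\lambda$ and $\mathcal E/\log\lambda\to\infty$. The first term of (4) also gives $1/\delta\le e^{\mathcal E}$.

## B EXACT GUIDANCE

### B.1 Preliminary results

**Lemma 1.** *Fix $s>0$ and $\theta\in\mathcal F$. The laws of $Y_s$ and $Y_s-C_0\theta$ are equivalent, and for almost every $y$*
$$\pi_s(df\mid y+C_0\theta)\propto e^{\langle\theta,f\rangle}\pi_s(df\mid y).$$

*Proof.* By the Cameron–Martin formula, the law of $B_s-C_0\theta$ has density
$$\zeta(x)=\exp\big(-\langle\theta,x\rangle/s-\langle C_0\theta,\theta\rangle/(2s)\big)$$
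with respect to that of $B_s$. So the law of $(f,Y_s-C_0\theta)$ has the positive density $\zeta(y-sf)=e^{\langle\theta,f\rangle}\zeta(y)$ with respect to that of $(f,Y_s)$. Condition on the second coordinate. ∎

**Lemma 2.** *Let $\|\cdot\|_*$ be the norm of $\mathcal F$ or of $\mathcal H$, and let $\pi$ be supported on a set $K$ on which $\|f\|_*\le R$. Let $q$ have size at most $L\ge1$ on $K$, with $q\ge e^{-L}$ there. Put*
$$Q_s(y)=\int q\,d\pi_s(\cdot\mid y),\qquad \bar m_s^q(y)=Q_s(y)^{-1}\int fq\,d\pi_s(\cdot\mid y).$$
*For $\eta\le1/2$, $CL^3\log(1/\eta)$ nonadaptive evaluations of $\bar m_s$ give, for almost every $y$, estimates with $|\hat Q/Q_s-1|\le\eta$ and $\|\hat m-\bar m_s^q\|_*\le4\eta R$.*

*Proof.* Let $\Lambda_j(u)=\int e^{u\langle\theta_j,f\rangle}\pi_s(df\mid y)$. By Lemma 1, for each real $u$ and almost every $y$,
$$\Lambda_j'(u)/\Lambda_j(u)=\langle\theta_j,\bar m_s(y+uC_0\theta_j)\rangle, \tag{9}$$
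$$Q_s=\sum_jc_j\Lambda_j(1),\qquad Q_s\bar m_s^q=\sum_jc_j\Lambda_j(1)\,\bar m_s(y+C_0\theta_j). \tag{10}$$

On the strip $|\operatorname{Im}u|\le1/L$ we have $\operatorname{Re}\Lambda_j(u)\ge\cos(1)\Lambda_j(\operatorname{Re}u)$. Hence $\Lambda_j'/\Lambda_j$ is holomorphic there and bounded by $2L$.

Divide $[0,1]$ into $\lceil L\rceil$ equal intervals. On each, Cauchy's estimate shows that the Taylor polynomial of degree $2n-1$ at the midpoint has error at most $4L\,4^{-n}$. The $n$-point Gauss rule integrates this polynomial exactly and has positive weights. The composite rule therefore computes $\log\Lambda_j(1)$ from (9) with error at most $8L\,4^{-n}$.

With $n=O(L+\log(1/\eta))$, each $\Lambda_j(1)$ has relative error at most $\eta e^{-3L}$. Since $\sum_j|c_j|\Lambda_j(1)\le e^{2L}\le e^{3L}Q_s$, the two sums in (10) have errors at most $\eta Q_s$ and $\eta RQ_s$. Their quotient has error at most $2\eta R/(1-\eta)\le4\eta R$. ∎

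### B.2 Main result

*Proof of Theorem 1.* (a) Draw $f\sim\nu'$. The derivative
$$\dot g_t=f-(1-\sigma_{\min})Z=\big(f-(1-\sigma_{\min})g_t\big)/\sigma_t$$
is integrable. For a smooth cylindrical test function $\varphi$ compactly supported in time,
$$\mathbb E\int_0^1\big(\partial_t\varphi(g_t,t)+\langle\nabla\varphi(g_t,t),\dot g_t\rangle\big)dt=0 .$$
Bayes' formula gives $\mathbb E[\dot g_t\mid g_t]=(v_t+\gamma_t)(g_t)$. Conditioning on $(t,g_t)$, with $t$ uniform, provides a jointly measurable version and the weak continuity equation.

(b) Almost every posterior has all exponential moments, so (9) and (10) remain valid. By Fubini's theorem, for almost every $y$, (9) holds for almost every $u\in[0,1]$. Integrate it, insert the result in (10), and change variables by (5). ∎

## C UPPER BOUNDS

### C.1 Preliminary results

In this subsection $0\in K\subset\mathbb B$, $\|f\|_{\mathcal H}\le R$ on $K$ with $R\ge1$, and $J\in\mathcal J_\beta(\lambda)$. Let $\Pi$ be the nearest-point projection onto $\mathbb B$.

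A signed sum does not define a mixture whose components can be sampled. We instead simulate its observation process, using (10) for the drift.

**Lemma 3 (Sampling from an envelope).** *Let $q$ have size at most $L\ge\lambda$ on $K$, with $e^{-J}\le q\le Le^{-J}$ there. Let $S\ge1$ satisfy $\lambda S^{-\beta_1/2}\le\varepsilon/32$. For a prior $\pi$ on $K$, let $P'$ be the law of $Y_S$ under $\pi'\propto e^{-J}\pi$. One can sample $P'$ within total variation $\varepsilon$ using $(LRS/\varepsilon)^C$ evaluations of $\bar m_s$, at finitely many levels $s\in(0,S]$ that do not depend on $\pi$.*

*Proof.* Let $P^q$ be the law of $Y_S$ under the prior proportional to $q\pi$. Set
$$\omega=\frac{\varepsilon}{32L},\qquad\eta=\frac{\omega}{4R\sqrt S},\qquad h=\frac{S}{\lceil82S^2R^4/\omega^2\rceil}.$$

*Proposal.* Starting from $0$, run $\hat Y_{s+h}=\hat Y_s+h\hat m_s(\hat Y_s)+\sqrt hZ_s$, with independent copies $Z_s$ of $Z$. Here $\hat m_0=0$, and for $s>0$ the drift $\hat m_s$ comes from Lemma 2. It is set to zero wherever it is undefined.

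The true increment is $hf+\sqrt hZ$, with $f$ drawn from the current tilted posterior. Almost surely $\|f-\hat m_s\|_{\mathcal H}\le3R$, and $9hR^2\le1$. By (6) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, one step has relative entropy at most
$$h\|\bar m_s^q-\hat m_s\|_{\mathcal H}^2+81h^2R^4 .$$
By the chain rule, the total is at most $hR^2+16\eta^2R^2S+81hSR^4\le2\omega^2$. Pinsker's inequality shows that the law $\hat P$ of $\hat Y_S$ satisfies $\|\hat P-P^q\|_1\le2\omega$.

*Acceptance.* Put $F(y)=\int e^{-J}d\pi_S(\cdot\mid y)$ and
$$\alpha_*=F/Q_S\in[1/L,1],\qquad \alpha(y)=\min\{1,e^{-J(\Pi(y/S))}/Q_S(y)\}.$$
Then $\alpha_*P^q=p_*P'$ for a constant $p_*\ge1/L$. Write $\mathbb E'$ for expectation under $\pi'$. Since $\mathbb E'[e^{J(f)}\mid Y_S]=1/F(Y_S)$,
$$\int|\alpha-\alpha_*|\,dP^q\le p_*\int\Big|\frac{e^{-J(\Pi(y/S))}}{F(y)}-1\Big|\,dP'\le p_*\,\mathbb E'\big|e^{J(f)-J(\Pi(Y_S/S))}-1\big| .$$
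Let $x=\lambda S^{-\beta_1/2}\le1$. By (3) and convexity, the last expectation is at most
$$\mathbb Ee^{x\|Z\|^{\beta_1}}-1\le x\,\mathbb Ee^{1+\|Z\|^2/4}\le xe\sqrt2\le\varepsilon/8 ,$$
where we used $\operatorname{Tr}C_0\le1$.

Accept the proposal with probability $\hat\alpha$, obtained from $\alpha$ by replacing $Q_S$ with $\hat Q$. Reject if $\hat Q\le0$. Then $|\hat\alpha-\alpha|\le2\omega$ holds $P^q$-a.e., and
$$\|\hat\alpha\hat P-p_*P'\|_1\le4\omega+p_*\varepsilon/8\le p_*\varepsilon/4 .$$
An accepted proposal is therefore within total variation $\varepsilon/4$ of $P'$, and acceptance has probability at least $1/(2L)$. Return the first accepted proposal among $\lceil2L\log(2/\varepsilon)\rceil$ independent trials, or $0$ if there is none. The latter event has probability at most $\varepsilon/2$. ∎

We say that $K$ is *localized at level $A\ge\max(1,\log\lambda)$* if there are $r>0$ with $\lambda r^\beta\le A$, an $r$-net $\mathcal Z\subset K$ with at most $e^A$ points, and an exponential sum $b$ of size at most $e^A$ on $K-K$, such that
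$$\mathbf 1_{\{\|x\|\le r\}}\le b(x)\le e^{A-\lambda\|x\|^\beta}\qquad(x\in K-K). \tag{11}$$

**Lemma 4.** *If $K$ is localized at level $A$ and $\lambda\sigma_{\min}^{\beta_1}\le\varepsilon/256$, then (G) and (S) have cost at most $e^{CA}(R/(\sigma_{\min}\varepsilon))^C$.*

*Proof.* Define
$$q(f)=e^{A}\sum_{z\in\mathcal Z}e^{-J(z)-\langle\xi_z,f-z\rangle}\,b(f-z).$$
All terms are nonnegative on $K$. By (3) and (11), a term with $\|f-z\|\le r$ gives $q\ge e^{-J}$. The same inequalities bound every summand by $e^{A-J(f)}$, so $q\le e^{3A}e^{-J}$. Since $K\subset K-K$ and $|J(z)|,\|\xi_z\|\le\lambda\le e^A$, the size of $q$ is at most $e^{CA}$.

For (S), apply Lemma 3 with $\pi=\nu$ and $S=\sigma_{\min}^{-2}$, and divide the output by $S$.

For (G), let $(s_0,y_0)$ correspond to $(t,g)$ under (5), so that $s_0\le\sigma_{\min}^{-2}/4$. Take $\pi=\nu_t(\cdot\mid g)$ and $S=\sigma_{\min}^{-2}/2$. Given $Y_{s_0}=y_0$, the increments $Y_{s_0+s}-y_0$ form the observation process of $\pi$. The posterior mean for $\pi$ at $(s,y)$ is therefore that for $\nu$ at $(s_0+s,y_0+y)$. For almost every $g$, this holds almost everywhere in $y$ at all the levels used.

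Apply Lemma 3 with accuracy $\varepsilon/4$, and average $\Pi(Y/S)$ over $\lceil16/\varepsilon^2\rceil$ independent outputs $Y$. As an estimate of $m_t'(g)$, the average has bias at most $\varepsilon/2+S^{-1/2}\le3\varepsilon/4$. Its expected distance from its own mean is at most $\varepsilon/4$. Now use (1). ∎

It remains to construct $b$. Let $\phi(y)=10(e^{y/10}-1)$, so that
$$y^2/2\le\phi(y)^2\le2y^2\qquad(|y|\le3). \tag{12}$$

**Lemma 5.** *Every ellipsoid is localized at level $C\mathcal E$.*

*Proof.* For $j\ge1$ let $I_j=\{i:2^j\delta<a_i\le2^{j+1}\delta\}$ and $k_j=|I_j|$. Empty blocks are omitted. By (4), $\sum_jjk_j\le\mathcal E/\log2$. Let $P$ be the projection onto the coordinates in $\bigcup_jI_j$.

*The net.* Let $\mathcal Z$ be a maximal $2\delta$-separated subset of $PK\subset K$. In the range of $P$, the open balls of radius $\delta$ around its points are disjoint and lie in $\frac32PK$. Comparing volumes,
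$$|\mathcal Z|\le\prod_{a_i>2\delta}\frac{3a_i}{2\delta}\le e^{2\mathcal E}.$$
Since $\|f-Pf\|\le2\delta$ on $K$, this is an $r$-net for $r=3\delta$.

*The function $b$.* Let $\bar{\mathcal E}=\lceil\mathcal E\rceil\le C\mathcal E$ and $x_i=\langle x,e_i\rangle$. Put
$$u_j(x)=\frac{\sum_{i\in I_j}\phi(x_i)^2}{4^{j+3}\delta^2},\qquad d_j=4^{j+4}\bar{\mathcal E},\qquad b=e^{144\bar{\mathcal E}}\prod_j(1-u_j)^{d_j}.$$
On $K-K$ we have $\sum_{i\in I_j}x_i^2\le4^{j+2}\delta^2$, so $0\le u_j\le1/2$. Using (12) and $e^{-2u}\le1-u\le e^{-u}$,
$$e^{-16\bar{\mathcal E}\|Px\|^2/\delta^2}\le\prod_j(1-u_j)^{d_j}\le e^{-\mathcal E\|Px\|^2/\delta^2}.$$
The left inequality gives $b\ge1$ for $\|x\|\le3\delta$. Since $\|x-Px\|\le4\delta$,
$$\lambda\|x\|^\beta\le\mathcal E(1+\|x\|^2/\delta^2)\le\mathcal E(17+\|Px\|^2/\delta^2).$$
This proves (11) with $A=C\mathcal E$.

*The size.* The $j$th factor is a polynomial of degree $2d_j$ in the $k_j$ variables $e^{x_i/10}$. Moreover,
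$$1+2d_j/k_j\le8^j\big(1+512\,\bar{\mathcal E}\,2^{-j}/k_j\big).$$
By (8), the logarithm of the number of terms of $b$ is at most
$$\sum_j\big[k_j(1+j\log8)+512\,\bar{\mathcal E}\,2^{-j}\big]\le C\mathcal E .$$
The total degree is at most $C\mathcal E/\delta^2\le e^{C\mathcal E}$, and the absolute coefficients of $1-u_j$ sum to at most $1+400k_j/\delta^2$. The other two size bounds follow. ∎

For a nonlinear support, we use a separate random projection at each scale. The factor designed for one scale grows at larger distances. We choose the degrees so that a coarser factor always dominates this growth.

**Lemma 6.** *A set satisfying the hypotheses of Theorem 3 is localized at level $CA_0$, where $A_0=\lambda^{p/(p+\beta)}$.*

*Proof.* Write $r_j=2^{-j}$, and choose $n$ with $r_n\le\lambda^{-1/(p+\beta)}<2r_n$. Then $r_n^{-p}\asymp\lambda r_n^\beta\asymp A_0$, so the required net exists for $r=r_n$.

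*Projections.* For $0\le j\le n$ we claim that there is a bounded linear map $T_j:\mathcal F\to\mathbb R^{k_j}$, with $k_j\le Cr_j^{-p}$, such that
$$\big||T_jx|-\|x\|\big|\le\tfrac12\max(\|x\|,r_j)\qquad(x\in K-K). \tag{13}$$
By compactness, choose a finite-rank orthogonal projection $P$ with $\|x-Px\|\le r_j/8$ on $K-K$. Let $T=GP/\sqrt k$, with $G$ Gaussian. By (7), the entropy hypothesis and $p<2$,
$$\mathbb E\sum_{\rho\in\{r_j,2r_j,4r_j,\dots\}}\ \frac1\rho\sup_{x\in K-K,\ \|x\|\le\rho}\big||Tx|-\|Px\|\big|\le\frac C{\sqrt k}\sum_\rho\rho^{-p/2}\le\frac{Cr_j^{-p/2}}{\sqrt k}.$$
For a suitable $k\le Cr_j^{-p}$, some realization makes the sum at most $1/8$. Given $x$, take the least such $\rho$ with $\rho\ge\|x\|$. Then $\rho\le2\max(\|x\|,r_j)$, and (13) follows.

Define $u_j(x)=\sum_i\phi((T_jx)_i)^2/(5120\,r_j^2)$. On $K-K$ we have $|T_jx|\le3$, so (12) and (13) give
$$0\le u_j(x)\le\frac{\max(1,\|x\|/r_j)^2}{1024},\qquad u_j(x)\ge\frac1{160}\ \text{ if }\|x\|\ge16r_j . \tag{14}$$

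*Cutoffs.* Let $\psi_d(u)=\sum_{i\le d/320}\binom diu^i(1-u)^{d-i}$. On $[0,1]$ this is a binomial probability. With $c_0=2/320^2$, it satisfies:

* $\psi_d\ge1/2$ on $[0,1/1024]$, by Markov's inequality;
* $\psi_d\le e^{-c_0d}$ on $[1/160,1]$, by Hoeffding's inequality;
* $|\psi_d(u)|\le(2u)^d$ for $u\ge1$, by the binomial theorem.

Fix an integer $\Gamma\ge4$ with $2\log8\sum_{i\ge1}i\Gamma^{-i}\le c_0$, and set
$$d_j=\Gamma^{n-j}\lceil1024\lambda r_n^\beta/c_0\rceil,\qquad b(x)=\prod_{j=0}^n4\,\psi_{d_j}(u_j(x))^2 .$$
Then $b\ge0$, and $b\ge1$ when $\|x\|\le r_n$. If $\|x\|\le16r_n$, then $b\le4^{n+1}$ and $\lambda\|x\|^\beta\le CA_0$.

Otherwise $16r_l<\|x\|\le32r_l$ for some $0\le l\le n$. By (14), $u_j\le1$ for $j<l$, $u_l\in[1/160,1]$, and $u_j\le4^{j-l}$ for $j>l$. Hence
$$4^{-n-1}b(x)\le\exp\Big(-2c_0d_l+2\log8\sum_{j>l}(j-l)d_j\Big)\le e^{-c_0d_l}\le e^{-\lambda\|x\|^\beta}.$$
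The last step uses $\lambda\|x\|^\beta\le1024\cdot4^{n-l}\lambda r_n^\beta$. Since $n\le CA_0$, this proves (11).

*The size.* The $j$th factor has degree at most $4d_j$ in $k_j\le CA_02^{-p(n-j)}$ exponentials. By (8), the logarithm of the number of terms is at most
$$CA_0\sum_{i\ge0}2^{-pi}(1+i)\le CA_0 .$$
The degrees, the exponents on $K-K$, and the logarithm of the coefficient sum are bounded by $C\lambda^C\le e^{CA_0}$. ∎

### C.2 Main results

*Proof of Theorems 2(a) and 3.* Combine Lemma 4 with Lemma 5 and with Lemma 6, respectively. ∎

*Proof of Theorem 4.* The factor $\exp(2\lambda\langle\mathcal Of,y\rangle-\lambda\|y\|^2)$ is a single exponential, so it suffices to approximate $e^{-\lambda\|\mathcal Of\|^2}$.

By the singular value decomposition, $\mathcal OK$ has orthonormal principal axes with semi-axes at most $a_i$. Let $x_i(f)$ be the coordinates of $\mathcal Of$ along them. Choose $1\le n\le C\log(\lambda/\varepsilon)$ with $\lambda\sum_{i\ge2^n}x_i^2\le\varepsilon/3$ on $K$. With $h=\varepsilon/(12\lambda)$, put
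$$z_j=\lambda\sum_{2^j\le i<2^{j+1}}\Big(\frac{e^{hx_i}-1}{h}\Big)^2\qquad(0\le j<n).$$
Each squared quotient differs from $x_i^2$ by at most $4hx_i^2$. Therefore
$$\Big|\sum_jz_j-\lambda\|\mathcal Of\|^2\Big|\le2\varepsilon/3,\qquad0\le z_j\le V_j:=2\lambda a^22^{-2j/p}.$$

Let $\ell=\lceil\log(6n/\varepsilon)\rceil$. Replace each $e^{-z_j}$ by its Taylor polynomial of degree $d=\lfloor8V_j\rfloor+\ell$. The relative error is at most $e^{V_j}(eV_j/(d+1))^{d+1}\le e^{-\ell}$. Multiplying these polynomials and the single exponential gives $q>0$ with $|\log q+J|\le\varepsilon$.

The number of terms of $q$ is at most
$$\prod_{j<n}\binom{2\lfloor8V_j\rfloor+2^j}{2^j}(2^j+1)^{2\ell}.$$
Put $A_0=\lambda^{p/(p+2)}$ and $\rho_j=2^j/A_0$, so that $V_j=2a^2A_0\rho_j^{-2/p}$. By the two forms of (8), the logarithm of the $j$th binomial coefficient is at most
$$CA_0\min(\rho_j,\rho_j^{-2/p})(1+|\log\rho_j|).$$
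These bounds sum to at most $CA_0$. The remaining factors contribute $C\ell n^2\le CA_0+C\log^3(1/\varepsilon)$. The exponents and the logarithm of the coefficient sum are polynomial in $\lambda/\varepsilon$. This proves the size bound.

The normalized tilts by $q$ and by $e^{-J}$ of any probability measure on $K$ have density ratio in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Applied to $\nu_t(\cdot\mid g)$, this bounds $\gamma^q_t-\gamma_t$. Applied to $\nu$, it bounds $d\mu_t^q/d\mu_t'$. The remaining assertions follow from Theorem 1 and from Lemma 2 in the norm of $\mathcal F$. ∎

## D LOWER BOUND

### D.1 Preliminary result

We reduce to rank-one matrix queries, the model of Rashtchian et al. (2020). A Gaussian matrix masks exact measurements, as in Kacham & Woodruff (2023). Our mask is much larger off the diagonal than on it.

Let $\mathcal C$ be a set with $M\ge100$ elements, and let $I=\{\pm1\}\times\mathcal C$. All matrices below are indexed by $I\times I$ and are block diagonal, with one block for each sign. Let $D$ equal $1$ on the diagonal and $M^5$ elsewhere in the blocks. Let $\Xi$ have independent standard Gaussian entries in the blocks, and let $E_i$ be the matrix unit at $(i,i)$. For an independent uniform $i_*\in I$, define
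$$W=D\circ(M+\Xi)+M^3E_{i_*}, \tag{15}$$
where $\circ$ is the entrywise product and $M$ is added to every block entry.

**Lemma 7.** *An adaptive randomized algorithm that observes $\langle X_l,W\rangle$ for $n\le M/100$ matrices $X_l$ of rank at most one guesses the sign of $i_*$ incorrectly with probability at least $0.43$.*

*Proof.* Fix the random seed. Orthonormalize $D\circ X_1,D\circ X_2,\dots$ successively to obtain $U_1,\dots,U_n$, with $U_l=0$ for a redundant query. The answers are equivalent to the numbers $\langle U_l,\Xi+M^3E_{i_*}\rangle$, and $U_l$ is determined by the earlier ones.

Let $\mathbb P_i$ be their law when $i_*=i$, and let $\mathbb P_0$ be their law when the last term of (15) is absent. Given the past, a nonredundant answer has law $\mathcal N(M^3(U_l)_{ii},1)$ under $\mathbb P_i$ and $\mathcal N(0,1)$ under $\mathbb P_0$.

Put $p_i=\sum_l(U_l)_{ii}^2$ and $\tau=2nM^{-10}$. We claim that, for every transcript,
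$$\#\{i:p_i>\tau\}\le12n . \tag{16}$$
Take independent uniform signs $\zeta_l$ and define $X$ by $D\circ X=\sum_l\zeta_lU_l$. Then $X$ is a combination of the $X_l$, so its rank is at most $n$. Its off-diagonal part has Frobenius norm at most $\sqrt nM^{-5}$. By Weyl's inequality for singular values, at most $n$ diagonal entries of $X$ exceed $\sqrt nM^{-5}$ in absolute value.

On the other hand, $\mathbb EX_{ii}^2=p_i$ and $\mathbb EX_{ii}^4\le3p_i^2$. If $p_i>\tau$, the Paley–Zygmund inequality gives $|X_{ii}|>\sqrt nM^{-5}$ with probability at least $1/12$. Taking expectations proves (16).

Now fix $i$, and stop just before the first query that would make the partial sum defining $p_i$ exceed $\tau$. By the chain rule, the stopped transcripts under $\mathbb P_0$ and $\mathbb P_i$ have relative entropy at most $M^6\tau/2=nM^{-4}$. Their total variation distance is thus at most $0.01$.

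Let $F_i$ be the event that the guess differs from the sign of $i$. The event $F_i\cap\{p_i\le\tau\}$ is determined by the stopped transcript. Hence
$$\mathbb P_i(F_i)\ge\mathbb P_0(F_i)-\mathbb P_0(p_i>\tau)-0.01 .$$
Averaging over the $2M$ indices and using (16) gives at least $\frac12-6n/M-0.01\ge0.43$. ∎

### D.2 Main result

*Proof of Theorem 2(b).*

**The energy.** Let $\|f\|_K^2=\sum_i\langle f,e_i\rangle^2/a_i^2$. Starting from $w_1=e_1$, choose $w_i\in\operatorname{span}(e_1,\dots,e_{3i-2})$ with $\|w_i\|_K=1$, orthogonal to its predecessors in each of the inner products of $\mathcal F$, $\mathcal H$ and $K$. This is possible because there are only $3i-3$ linear constraints. We have $\|w_i\|\ge a_{3i-2}$.

Of the pair $w_{2i},w_{2i+1}$, let $x_i$ be the one with smaller $\mathcal H$-norm. Let $y_i$ be the other, scaled down so that $\|y_i\|_{\mathcal H}=\|x_i\|_{\mathcal H}$. Then $\|x_i\|\ge a_{6i+1}$. Let $\mathcal O$ be the orthogonal projection of $\mathcal F$ onto the closed span of the $x_i$. It annihilates $e_1$ and every $y_i$.

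The energy $J=\frac\lambda4\|\mathcal O\cdot\|^\beta$ satisfies (3). For $\beta\le1$ this follows from subadditivity of $u\mapsto u^\beta$. For $\beta>1$ it follows because $x\mapsto\|x\|^{\beta-2}x$ is $(\beta-1)$-Hölder with constant at most $3$.

**The support.** Put $M=\lfloor\delta e^{\mathcal E/3000}\rfloor$. Since $\delta=(\mathcal E/\lambda)^{1/\beta}\ge c\lambda^{-1/\beta}$, the asserted bound is trivial if $M$ is below an absolute constant. We therefore assume that $M$ is large.

Let $k$ be the smaller of $\lceil\mathcal E\rceil$ and $\#\{i\ge1:a_{6i+1}>\delta\}$. Monotonicity of $(a_i)$ gives
$$\sum_{i\le k}\log\frac{e\|x_i\|}{\delta}\ge\min\Big\{\mathcal E,\sum_{i\ge1}\log_+\frac{a_{6i+1}}\delta\Big\}\ge\frac{\mathcal E}6-\log\frac1\delta\ge\log M .$$
A maximal separated set is also a cover. By comparing volumes, there is thus a set $\mathcal C$ of $M$ points in the unit ball of $\mathbb R^k$ with $\|\sum_i(u_i-u_i')x_i\|\ge\delta/e$ for all distinct $u,u'\in\mathcal C$. For $\kappa=\pm1$ and $u,u'\in\mathcal C$, define
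$$f_{\kappa,u,u'}=\frac\kappa2e_1+\frac14\sum_{i\le k}\big[(u_i-u_i')x_i+(u_i+u_i')y_i\big].$$
These points are distinct, and they lie in $K$ because their squared $K$-norms are at most $1/2$. The energy vanishes when $u=u'$. When $u\ne u'$,
$$J(f_{\kappa,u,u'})\ge\frac{\mathcal E}{4(4e)^2}\ge6\log M . \tag{17}$$
Since $\|x_i\|_{\mathcal H}=\|y_i\|_{\mathcal H}$, the cross terms cancel in the Cameron–Martin norm:
$$\|f_{\kappa,u,u'}\|_{\mathcal H}^2=\tfrac14\|e_1\|_{\mathcal H}^2+\tfrac18\sum_i\|x_i\|_{\mathcal H}^2\,(u_i^2+u_i'^2). \tag{18}$$

**The data law.** Give $f_{\kappa,u,u'}$ mass proportional to the entry $W_{(\kappa,u),(\kappa,u')}$ of (15). With probability at least $1-4M^2e^{-M^2/2}$, all entries of $\Xi$ have absolute value below $M$. On this event the weights are positive and define a law $\nu$ on $K$.

Let $f_*$ be the point indexed by $(i_*,i_*)$. After multiplication by $e^{-J}$, its weight is at least $M^3$. By (17), all other points together have weight at most
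$$2M\cdot2M+2M^2\cdot2M^6\cdot M^{-6}=8M^2 . \tag{19}$$

**Simulating an evaluation.** Let $V$ be the span of the support. By the Cameron–Martin formula, there is a Borel map $g\mapsto\tilde g\in V$, independent of $W$, for which a version of the posterior is proportional to $\ell_{t,g}\,\nu$, where
$$\ell_{t,g}(f)=\exp\Big(\frac t{\sigma_t^2}\langle f,\tilde g\rangle_{\mathcal H}-\frac{t^2}{2\sigma_t^2}\|f\|_{\mathcal H}^2\Big).$$
We use this version. By (18), $\ell_{t,g}(f_{\kappa,u,u'})$ is a product of a function of $\kappa$, a function of $u$ and a function of $u'$.

The posterior mean and covariance are determined by the sums
$$\sum_{u,u'}W_{(\kappa,u),(\kappa,u')}\,\ell_{t,g}(f_{\kappa,u,u'})\,\varphi(u,u'),$$
where $\kappa=\pm1$ and $\varphi$ is a monomial of degree at most two. Each sum is a query of rank at most one. Thus $N+1$ evaluations can be simulated with $2(2k+1)^2(N+1)$ queries. If some weights are not positive, we run the same simulation with the same query limit and set undefined ratios to zero.

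**Recovering the sign.** Suppose an algorithm solves (S) at cost $N$. Guess the sign of the inner product of its output with $e_1$. By (19), $\nu'(\{f_*\})\ge1-8/M$. Also $\langle f_*,e_1\rangle=\pm1/2$, while $\sigma_{\min}\langle Z,e_1\rangle$ has standard deviation at most $1/4$. The error probability is therefore at most
$$1/8+0.023+8/M+4M^2e^{-M^2/2}<0.43 .$$

Suppose instead that it solves (G). Take $t=1/(2R)\le1/2$, so that $\sigma_t\ge1/2\ge2\sigma_{\min}$ and $tR/\sigma_t\le1$. Independently draw $g\sim\mathcal N(0,\sigma_t^2C_0)$, a law equivalent to $\mu_t$. For each support point $f$,
$$\mathbb E_g\frac{\ell_{t,g}(f)}{\ell_{t,g}(f_*)}\le\exp\Big(\frac{t^2}{2\sigma_t^2}\big(\|f-f_*\|_{\mathcal H}^2+\|f_*\|_{\mathcal H}^2\big)\Big)\le e^{5/2}<13 .$$
With (19), this gives $\mathbb E_g\|m_t'(g)-f_*\|\le208/M$. Guess the sign of $\langle m_t(g)+\sigma_t\hat\gamma,e_1\rangle$, which takes one more evaluation. By Markov's inequality, the error probability is at most
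$$2(1/8+208/M)+4M^2e^{-M^2/2}<0.43 .$$

In both cases Lemma 7 forces $2(2k+1)^2(N+1)>M/100$. Since $k\le\mathcal E+1$,
$$N+1\ge\frac{c\,\delta\,e^{\mathcal E/3000}}{(\mathcal E+2)^2}\ge c\,\lambda^{-1/\beta}e^{\mathcal E/4000}. \qquad ∎$$
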